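# The Minimax Complexity of Semi-Decentralized Convex Learning on Random Networks: How Much Does Broadcasting Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-decentralized learning combines device-to-device communication with occasional contacts with a server. We determine how many server periods smooth convex learning requires at high accuracy, up to one factor of $\log n$, where $n$ is the number of devices. The result holds for every network law with i.i.d. periods in which no component contains more than two thirds of the devices. Links may be directed, time-varying, and arbitrarily correlated within a period. The complexity is governed by how accurately the server can estimate an average from round trips of a given length. A new multiscale accelerated method attains the bound. The lower bound holds in high dimension for all randomized algorithms with exact local gradients and unrestricted messages.

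We then compare sampled-to-sampled (S2S) and sampled-to-all (S2A) communication. On complete components they are equivalent up to a logarithm. On rings and grids, S2A can be polynomially faster. Over all graphs, its largest advantage is $n^{1/5}$, up to logarithmic factors.

## 1 Introduction

In federated learning, contacts with the server are costly and involve few devices. Semi-decentralized learning adds device-to-device (D2D) links, so that one sampled device can speak for many (Lin et al. 2021; Chen, Wang, and Brinton 2024).

Rodio et al. (2025) study how the server should reply. Every $H$ rounds it hears from $K$ random devices, and it then uses one of two primitives:

1. *Sampled-to-Sampled* (S2S): it replies to those $K$ devices;
2. *Sampled-to-All* (S2A): it replies to all $n$ devices.

They analyze one SGD method for each primitive. Their bounds favor S2S on heterogeneous data, especially with small samples, short periods, or sparse graphs. However, two upper bounds cannot show whether a difference comes from the primitive, the method, or the analysis. That requires the best performance achievable with a given communication pattern. We determine it for a class of networks much larger than S2S and S2A.

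**Our contributions.**

- We characterize the minimax complexity. Let $v(r)$ be the worst-case mean squared error with which the server estimates an average from round trips of $r$ periods, and let $\Lambda=\max_r(r+1)\sqrt{v(r)}$. For condition number $\kappa\ge n$, the optimal number of periods is $\Lambda\sqrt\kappa\log(1/\epsilon)$, up to a factor $\log n$. We also cover smaller $\kappa$ and convex objectives.
- We give an algorithm that attains this rate under arbitrary data heterogeneity, by running gradient estimates at all time scales concurrently.
- We prove the lower bound separately for each network law. It needs no linear-span assumption, and it holds even if the algorithm knows all future links.
- We compute $\Lambda$ for S2S and S2A on complete graphs, rings, and grids, and we find the largest separation over all graphs. With optimal algorithms, small samples, short periods, and sparse graphs are the regime in which S2A wins.

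## 2 Related Work

For convex objectives and exact gradients, the bounds of Rodio et al. (2025) scale as $\epsilon^{-3/2}$ for S2S and $\epsilon^{-2}$ for S2A, and they require bounded heterogeneity. Chen, Wang, and Brinton (2024) remove that requirement by gradient tracking, with a non-accelerated rate and sampling from every component. Yemini et al. (2022) optimize relay weights to reduce the variance of the server's aggregate. All of these are upper bounds for particular methods.

Optimal decentralized rates are known for the worst network with a given spectral gap, either fixed (Scaman et al. 2017; Kluger, Attia, and Koren 2026) or adversarially varying (Kovalev et al. 2021). Tyurin and Richtárik (2024) treat stochastic gradients under fixed bounds on communication times. Wang (2026) studies capped participation under Hessian similarity, with cohorts chosen by the algorithm. These results do not give the complexity of a prescribed random network.

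The closest results concern finite sums. Katyusha (Allen-Zhu 2017) needs $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ uniformly sampled gradients, which is essentially optimal (Woodworth and Srebro 2016). Qian, Qu, and Richtárik (2019) extend the upper bound to arbitrary sampling. These methods use two time scales, one for a minibatch and one for a full gradient. For S2S with $K=1$ and no D2D links, their bound with the best waiting time per minibatch is of order $n^{2/3}\sqrt\kappa$. We show that the optimum is $n^{1/2}\sqrt\kappa$, up to logarithms.

Three obstacles arise for general networks:

1. Fast gradient estimates are inaccurate, and accurate ones are stale. The best estimates may also be biased and use negative weights.
2. Classical lower bounds split a quadratic chain between two sets of devices (Nesterov 2004; Arjevani and Shamir 2015). They measure the time needed to reach one member of a set. This need not capture the difficulty of estimating an average.
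3. Random-rotation arguments against general algorithms usually hide coordinates behind flat regions of the objective (Woodworth and Srebro 2016). Here the known directions form random subspaces that are not aligned with any fixed basis.

For the first, we combine extrapolation and momentum at all dyadic scales. This builds on Katyusha momentum, the SAGA table (Defazio, Bach, and Lacoste-Julien 2014), nested variance reduction (Zhou, Xu, and Gu 2018), and the multi-timescale extrapolation and proximal terms of Zhang and Jaillet (2025). The analysis is in the spirit of Lessard, Recht, and Packard (2016). For the second, we build a chain on tensor powers and prove an exact renewal identity. For the third, we combine conditioning on a random rotation (Chewi et al. 2023) with a small Gaussian perturbation of the Hessians (compare Simchowitz 2018).

## 3 Problem Setting

**Network model.** There is a server and a set $\mathcal V$ of $n\ge2$ devices. Time is divided into *periods*, each made of a fixed finite number of slots. In each slot, a random directed graph specifies who can send to whom. Edges into the server occur in at most one slot per period. A *walk* moves forward in time, and in each slot it either waits or follows an edge.

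In S2S and S2A, a period has $H\ge 1$ slots on a fixed undirected D2D graph, followed by one uplink slot and one downlink slot. A uniformly random set of $K$ devices uses the uplink. The downlink reaches that set (S2S) or all devices (S2A). One period corresponds to $H$ rounds of Rodio et al. (2025).

**Learning task.** The goal is to minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. Between slots, device $i$ may evaluate $f_i$ and $\nabla f_i$ at points of its choice. An algorithm may use arbitrary messages, shared randomness, and the network law. It must work in every dimension, and its number of oracle calls must have a finite bound independent of $d$. Without such a bound, a device could learn a quadratic objective completely and upload it. The server outputs $\hat x$ after $T$ periods.

**Notation.** We write $x^\star$ for a minimizer, $f^\star=f(x^\star)$, and $\bar g=\frac1n\sum_i g_i$. A family of Euclidean vectors $g=(g_i)$ is *normalized* if $\frac1n\sum_i\|g_i\|^2\le1$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

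## 4 Polls and a Multiscale Algorithm

Let $\mathcal R(a,b)$ be the set of devices visited by some walk that is at the server at the ends of periods $a$ and $b$. Write $\mathcal R(r)=\mathcal R(0,r)$. If the server issues a request at time $a$ and all nodes forward requests and answers, then at time $b$ it holds the answers of exactly $\mathcal R(a,b)$. We call this a *poll* of length $b-a$.

Define the *estimation profile* by
$$
\rho_g(\mathcal R)=\operatorname{dist}\big(\bar g,\operatorname{span}\{g_i:i\in\mathcal R\}\big),\qquad
v(r)=\max_{g\text{ normalized}}\mathbb E\,\rho_g(\mathcal R(r))^2 .
$$
It is nonincreasing, and $v(0)=1$. Our bounds use three parameters:
$$
\Lambda=\max_{r\ge0}\,(r+1)\sqrt{v(r)},\qquad
\Gamma=\sum_{r\ge0}\sqrt{v(r)},\qquad
D=\min\{r:\ \mathbb P(i\in\mathcal R(r))\ge\tfrac12\ \text{for all } i\}.
$$
Lemma 1 below gives weights $w^r(\mathcal R)$, independent of $g$, that achieve the error $v(r)$. The *result* of a poll of length $r$ is $\sum_{i\in\mathcal R}w_i^r(\mathcal R)g_i$.

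For $L$-smooth and $\mu$-strongly convex $f_i$, set $\kappa=L/\mu$ and $\ell_i=f_i-\frac\mu2\|\cdot\|^2$. Let $N$ be the least power of two with $N\ge\max\{48\Gamma\sqrt\kappa,D\}$, and let
$$
\mathcal M=\{1,2,4,\dots,N/2\},\qquad \alpha_m=\sqrt\kappa\,\big(3\sqrt{v(m)}+\mathbf 1_{m=1}\big).
$$

**Algorithm 1: Multiscale Accelerated Learning**

*Input:* starting point $x$ and accuracy $\epsilon$.

1. Request $\phi_i=\nabla\ell_i(x)$ and wait $D\lceil\log_2(2n/\epsilon)\rceil$ periods. If an answer is missing, return $x$.
2. Repeat the following epoch $\lceil\log_{3/2}(5/(2\epsilon))\rceil$ times, and then return $x$.

   (a) *Anchor.* Request $\nabla\ell_i(x)$ and wait $N$ periods. With $\mathcal R$ the set of responders, put
   $$\hat g_0=\bar\phi+\sum_{i\in\mathcal R}w^N_i(\mathcal R)\,(\nabla\ell_i(x)-\phi_i).$$
   Then set $\phi_i\leftarrow\nabla\ell_i(x)$ for $i\in\mathcal R$.

   (b) *Inner loop.* Put $y_t=z_t=x$ and $\delta^m_t=0$ for $t\le0$. At the ends of the next periods $t=1,\dots,N$, compute $\hat g_t,z_t,y_t$ from
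   $$\hat g_t=\hat g_0+\sum_{m\in\mathcal M}\big(2\delta^m_{t-m}-\delta^m_{t-2m}-\delta^m_{t-3m}\big),\tag{1}$$
   $$z_t+\sum_{m\in\mathcal M}\alpha_m(z_t-z_{t-m})=-\hat g_t/\mu,\tag{2}$$
   $$y_t+\sum_{m\in\mathcal M}\alpha_m(y_t-y_{t-m})=z_t.\tag{3}$$
   For each $m\in\mathcal M$ with $t+m\le N$, start a poll of length $m$ for the vectors $\nabla\ell_i(y_t)-\nabla\ell_i(y_{t-m})$. Its result is $\delta^m_t$.

   (c) *Restart.* Set $x\leftarrow\frac1N\sum_{t=1}^Ny_t$.

The result $\delta^m_t$ arrives at time $t+m$, when it is first needed. Each device evaluates at most one gradient per period on average.

### 4.1 High-level Comparison of S2S and S2A

The following intuition is made precise in Appendix D. Without D2D links, a device answers an S2A poll once it is sampled. Under S2S it must be sampled twice. For $r\ll n/K$, this gives
$$
v_{\rm S2A}(r)\approx\frac1{Kr},\qquad v_{\rm S2S}(r)\approx\min\Big\{1,\frac n{(Kr)^2}\Big\}.
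$$
Both profiles yield $\Lambda\asymp1+\sqrt n/K$. Under S2A only the longest polls attain this value, whereas under S2S short polls attain it too. On a sparse graph, relaying helps long polls more than short ones, so it helps S2A more.

## 5 Unified Complexity Analysis

**Assumption 1 (Objectives).** Each $f_i$ is convex and $L$-smooth. In the *strongly convex* case, each $f_i$ is $\mu$-strongly convex and $\kappa\ge2$. In the *convex* case, $f$ has a minimizer of norm at most $R$.

**Assumption 2 (Network law).** The periods are i.i.d., and $D<\infty$.

The last assumption is needed only for the lower bound. It ensures that the server cannot be bypassed, and it holds whenever no D2D component has more than $2n/3$ devices.

**Assumption 3 (No dominant component).** The devices split into two fixed groups, each of size at least $n/3$, with no D2D edge between them.

Let $T_{\rm sc}(\epsilon)$ be the least $T$ for which some algorithm guarantees $\mathbb Ef(\hat x)-f^\star\le\epsilon(f(0)-f^\star)$ on all strongly convex instances. Let $T_{\rm cvx}(\epsilon)$ be the least $T$ for the guarantee $\mathbb Ef(\hat x)-f^\star\le\epsilon$ on all convex instances.

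**Lemma 1 (Universal weights).** The maximum defining $v(r)$ is attained. There are weights $w^r(\mathcal R)\in\mathbb R^n$, supported on $\mathcal R$, such that for every family $g$,
$$
\mathbb E\Big\|\sum_iw^r_i(\mathcal R(r))\,g_i-\bar g\Big\|^2\le\frac{v(r)}n\sum_i\|g_i\|^2 .
$$

**Lemma 2 (Properties of the profile).** Under Assumption 2:

- (a) $v(r)\ge\frac{|S|}n\,\mathbb P(S\cap\mathcal R(r)=\emptyset)$ for every $S\subseteq\mathcal V$.
- (b) $v(r+D)\le v(r)/2$, and hence $\Gamma\le4\sum_{r<D}\sqrt{v(r)}$.
- (c) $D\le\sqrt{2n}\,\Lambda$ and $1\le\Lambda\le\Gamma\le(4+2\ln 2n)\Lambda$.
- (d) $\Lambda$ is attained at some $r^\star$ with $r^\star+1\le4D$ and $v(r^\star)\ge1/(32n)$.

### 5.1 Main Results

The proofs are in Appendices A–D.

**Theorem 1 (Upper bound).** Under Assumptions 1–2:

**Strongly convex:** for $\epsilon\le1/2$, Algorithm 1 gives
$$T_{\rm sc}(\epsilon)\lesssim(\Gamma\sqrt\kappa+D)\log\frac1\epsilon+D\log n.$$

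**Convex:** for $\epsilon\le LR^2/2$,
$$T_{\rm cvx}(\epsilon)\lesssim\Gamma\sqrt{\frac{LR^2}\epsilon}+D\log n\,\log\frac{LR^2}\epsilon.$$

**Theorem 2 (Lower bound).** There is an absolute constant $c_0$ such that the following holds under Assumptions 1–3, even for algorithms that know the network realization in advance.

**Strongly convex:** for $\epsilon\le(2+n/\kappa)^{-c_0}$,
$$T_{\rm sc}(\epsilon)\gtrsim\Big(\Lambda\sqrt\kappa+\frac D{\log n}\Big)\log\frac1\epsilon.$$

**Convex:** for $\epsilon\le LR^2/(c_0n)$,
$$T_{\rm cvx}(\epsilon)\gtrsim\Lambda\sqrt{\frac{LR^2}\epsilon}.$$

By Lemma 2(c), the strongly convex bounds match within a factor $O(\log n)$ for every $\kappa\ge2$ once $\epsilon\le(2+n)^{-c_0}$. If also $\kappa\ge n$, they become
$$
\Lambda\sqrt\kappa\log\frac1\epsilon\ \lesssim\ T_{\rm sc}(\epsilon)\ \lesssim\ \Gamma\sqrt\kappa\log\frac1\epsilon.\tag{4}
$$
Likewise, for $\epsilon\le LR^2/(c_0n^2)$,
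$$
\Lambda\sqrt{LR^2/\epsilon}\ \lesssim\ T_{\rm cvx}(\epsilon)\ \lesssim\ \Gamma\sqrt{LR^2/\epsilon}.\tag{5}
$$

**Theorem 3 (Complete graphs, rings, and grids).** Let the D2D graph consist of $C\ge2$ copies of a $k$-dimensional grid or torus with equal sides. Rings are the case $k=1$. With constants depending only on $k$,
$$
\Lambda_{\rm S2S}\asymp1+\frac{\sqrt C}K+\Big(\frac n{K^2H^k}\Big)^{\frac1{k+2}},\qquad
\Lambda_{\rm S2A}\asymp1+\frac{\sqrt C}K+\Big(\frac n{K^{k+2}H^k}\Big)^{\frac1{2k+2}}.
$$
For $C$ equal complete graphs, the same formulas hold without their last terms. In all these cases,
$$\Gamma_{\rm S2A}\asymp\Lambda_{\rm S2A},\qquad \Gamma_{\rm S2S}\lesssim\Lambda_{\rm S2S}+\frac{\sqrt C}K\log C.$$

Thus (4) and (5) are tight up to constants for S2A, and also for S2S when $C$ is bounded.

**Theorem 4 (Largest gain from broadcasting).** For every undirected D2D graph and all $K$ and $H$,
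$$\Lambda_{\rm S2A}\le\Lambda_{\rm S2S}\lesssim(n\log^2n)^{1/5}\,\Lambda_{\rm S2A}.$$
For infinitely many $n$, there is a graph with two equal components, and a choice of $K$ and $H$, such that $\Gamma_{\rm S2A}\lesssim1$ and $\Lambda_{\rm S2S}\gtrsim n^{1/5}$.

### 5.2 Discussion

For two equal components, Theorem 3 gives the following optimal factors in front of $\sqrt\kappa\log(1/\epsilon)$ or $\sqrt{LR^2/\epsilon}$.

| Components | S2S | S2A |
|---|---|---|
| Complete | $1$ | $1$ |
| Ring | $1+(n/(K^2H))^{1/3}$ | $1+(n/(K^3H))^{1/4}$ |
| Planar grid | $1+(n/(K^2H^2))^{1/4}$ | $1+(n/(K^4H^2))^{1/6}$ |

**Effect of sample size ($K$).** On a bounded number of $k$-dimensional grids, S2A matches full participation once $K\gtrsim(n/H^k)^{1/(k+2)}$. S2S needs $K\gtrsim(n/H^k)^{1/2}$.

**Effect of server period ($H$).** A longer period saves server contacts only through the last terms of Theorem 3. No amount of D2D communication removes the term $\sqrt C/K$.

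**Effect of heterogeneity.** Theorem 1 has no heterogeneity parameter. The slower dependence on $\epsilon$ that Rodio et al. (2025) obtain for S2A therefore belongs to the method they analyze, which overwrites all models with a sampled average. The broadcast pattern does not impose it.

### 5.3 Theoretical Connectivity Regimes

- **R1. Complete components or no D2D links.** The two primitives have the same complexity up to $\log C$, and S2S uses fewer downlinks.
- **R2. Large sparse components.** With small $K$ and $H$, S2A is polynomially faster. On two planar grids with $H=1$ and $K\asymp n^{1/4}$, the ratio is of order $n^{1/8}$.
- **R3. Long paths attached to hubs.** The ratio reaches $n^{1/5}$. Under Assumption 3 and in the range of (4) and (5), no graph exceeds this by more than logarithmic factors.

## 6 Conclusion

Up to a logarithm, the estimation profile determines the communication complexity of smooth convex learning on a semi-decentralized network. It also shows when broadcasting helps and by how much. Our model uses exact local gradients, unrestricted messages, and a known network law, and our hard instances have very large dimension. We leave open the remaining logarithm, stochastic gradients, limited bandwidth, and lower bounds for networks with a dominant component.

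# Appendix

Appendix A treats the profile, Appendix B the upper bound, Appendix C the lower bound, and Appendix D the two primitives. Symbols introduced in an appendix are local to it.

## A Properties of the Estimation Profile

*Proof of Lemma 1.* Let $w$ assign a vector supported on $\mathcal R$ to each set $\mathcal R$ of positive probability. If $g$ has Gram matrix $\Sigma$, the mean squared error is
$$\Phi(w,\Sigma)=\mathbb E\,(w(\mathcal R)-\mathbf 1/n)^\top\Sigma\,(w(\mathcal R)-\mathbf 1/n).$$
Normalized families correspond to the compact convex set $\{\Sigma\succeq0:\operatorname{tr}\Sigma\le n\}$. The function $\Phi$ is continuous, convex in $w$, and linear in $\Sigma$. The minimax theorem (Sion 1958) therefore gives
$$\inf_w\max_\Sigma\Phi=\sup_\Sigma\inf_w\Phi=v(r).$$
The supremum is attained by upper semicontinuity. The infimum on the left is attained because $\Phi(\cdot,I)$ is coercive. ∎

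*Proof of Lemma 2.* (a) For nonempty $S$, take the scalars $g_i=\sqrt{n/|S|}\,\mathbf 1_{i\in S}$.

(b) The sets $\mathcal R_1=\mathcal R(0,D)$ and $\mathcal R_2=\mathcal R(D,D+r)$ are independent, and both lie in $\mathcal R(D+r)$. Put $g_i'=g_i\mathbf 1_{i\notin\mathcal R_1}$. Then $\rho_g(\mathcal R(D+r))\le\rho_{g'}(\mathcal R_2)$. Conditioning on $\mathcal R_1$ bounds the mean square of the right side by $v(r)\,\mathbb E\frac1n\sum_i\|g'_i\|^2\le v(r)/2$. The bound on $\Gamma$ follows from $(1-2^{-1/2})^{-1}<4$.

(c) Part (a) for a suitable singleton gives $v(D-1)\ge1/(2n)$, so $D\le\sqrt{2n}\Lambda$. Monotonicity gives $\Lambda\le\Gamma$. By (b),
$$\Gamma\le4\int_0^{\sqrt{2n}\Lambda}\min\{1,\Lambda/x\}\,dx=(4+2\ln2n)\Lambda.$$

(d) If $r+1>4D$, then (b) gives $(r+1)\sqrt{v(r)}\le\frac4{3\sqrt2}\Lambda<\Lambda$. Hence $r^\star+1\le4D$, and $v(r^\star)\ge\Lambda^2/(16D^2)\ge1/(32n)$. ∎

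## B Convergence Analysis of Algorithm 1

### B.1 Intermediate Lemmas

Let $\ell=\frac1n\sum_i\ell_i$, so that $\nabla\ell(x^\star)=-\mu x^\star$. Define
$$P(y)=\ell(y)-\ell(x^\star)-\langle\nabla\ell(x^\star),y-x^\star\rangle,\qquad Q(y)=\tfrac\mu2\|y-x^\star\|^2.$$
Both are nonnegative, and $\Delta:=f-f^\star=P+Q$. Each $\ell_i$ is convex and $L$-smooth, so (Nesterov 2004, Theorem 2.1.5)
$$
\langle\nabla P(y),y-y'\rangle\ge P(y)-P(y')+\frac1{2Ln}\sum_i\|\nabla\ell_i(y)-\nabla\ell_i(y')\|^2.\tag{6}
$$

Fix an epoch with starting point $x$ and output $x^+$, and condition on the history before it. Sums over $t$ run from $1$ to $N$ unless indicated. Put
$$g_t=\nabla\ell(y_t),\qquad \xi_0=\hat g_0-g_0,\qquad G_m=\sum_t\frac1n\sum_i\|\nabla\ell_i(y_t)-\nabla\ell_i(y_{t-m})\|^2.$$

**Lemma 3 (Prediction error).** There are vectors $e_t^m$, equal to zero for $t\le0$, such that for $1\le t\le N$,
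$$\hat g_t-g_t=\xi_0+\sum_{m\in\mathcal M}(e^m_t-e^m_{t-m}),\qquad\text{and}\qquad \mathbb E\sum_t\|e_t^m\|^2\le\frac{\alpha_m^2}\kappa\,\mathbb EG_m.$$

*Proof.* Write $\delta_t^m=g_t-g_{t-m}+\xi_t^m$, where $\xi^m_t=0$ for $t\le0$. Let $p_t^m=2g_{t-m}-g_{t-2m}$. The error-free part of the $m$-th summand in (1) is
$$2g_{t-m}-3g_{t-2m}+g_{t-4m}=p_t^m-p_t^{2m}.$$
These parts sum to $p^1_t-p^N_t=2g_{t-1}-g_{t-2}-g_0$. The identity therefore holds with
$$e_t^m=2\xi^m_{t-m}+\xi^m_{t-2m}-\mathbf 1_{m=1}(g_t-g_{t-1}).$$
The poll started at time $t$ uses periods that are independent of $y_t$ and $y_{t-m}$. Lemma 1 gives $\mathbb E\sum_{t\le N-m}\|\xi_t^m\|^2\le v(m)\mathbb EG_m$. Also $\sum_t\|g_t-g_{t-1}\|^2\le G_1$. Minkowski's inequality completes the proof, and it needs no independence between polls. ∎

**Lemma 4 (Descent over one epoch).** $\ \mathbb E\Delta(x^+)\le\frac14\Delta(x)+\frac1{2\mu}\mathbb E\|\xi_0\|^2$.

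*Proof.* Since $\nabla P(y_t)=g_t+\mu x^\star$, equations (3) and (6) give
$$
\sum_t\langle g_t+\mu x^\star,z_t-x^\star\rangle\ge\sum_tP(y_t)+\sum_m\alpha_m\Big(\frac{G_m}{2L}-mP(x)\Big).\tag{7}
$$
Here we used $\sum_t(P(y_t)-P(y_{t-m}))\ge-mP(x)$. By (2),
$$
-\langle\hat g_t+\mu x^\star,z_t-x^\star\rangle=2Q(z_t)+\sum_m\alpha_m\Big(Q(z_t)-Q(z_{t-m})+\frac\mu2\|z_t-z_{t-m}\|^2\Big).
$$
Define
$$Z_m=\sum_{t=1}^{N-m}\|z_t-z_{t+m}\|^2+\sum_{t=N-m+1}^N\|z_t-x^\star\|^2,\qquad M=\sum_mm\alpha_m.$$
Summing the last identity over $t$ and adding (7), we obtain
$$
\sum_t\big(P(y_t)+2Q(z_t)\big)+\sum_m\alpha_m\Big(\frac{G_m}{2L}+\frac{\mu Z_m}2\Big)\le M\Delta(x)+\sum_t\langle g_t-\hat g_t,z_t-x^\star\rangle.\tag{8}
$$

Insert Lemma 3 on the right. The term $\xi_0$ contributes at most $\sum_tQ(z_t)+N\|\xi_0\|^2/(2\mu)$. For scale $m$, summation by parts gives
$$
\sum_t\langle e^m_t-e^m_{t-m},z_t-x^\star\rangle=\sum_{t=1}^{N-m}\langle e^m_t,z_t-z_{t+m}\rangle+\sum_{t=N-m+1}^N\langle e^m_t,z_t-x^\star\rangle.
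$$
By Cauchy–Schwarz, its expected absolute value is at most
$$\alpha_m\sqrt{\mathbb EG_m\,\mathbb EZ_m/\kappa}\le\alpha_m\Big(\frac{\mathbb EG_m}{2L}+\frac{\mu\,\mathbb EZ_m}2\Big).$$
The left side of (8) absorbs these terms. Thus
$$\mathbb E\sum_t\big(P(y_t)+Q(z_t)\big)\le M\Delta(x)+\frac N{2\mu}\mathbb E\|\xi_0\|^2.$$

Equation (3) expresses $y_t$ as a convex combination of $z_t$ and the $y_{t-m}$. Hence $Q(y_t)+\sum_m\alpha_m(Q(y_t)-Q(y_{t-m}))\le Q(z_t)$, and so $\sum_tQ(y_t)\le\sum_tQ(z_t)+MQ(x)$. Jensen's inequality now gives
$$\mathbb E\Delta(x^+)\le\frac{2M}N\Delta(x)+\frac1{2\mu}\mathbb E\|\xi_0\|^2.$$
Finally, monotonicity gives $\sum_{m\in\mathcal M}m\sqrt{v(m)}\le2\sum_{r\ge1}\sqrt{v(r)}$. Therefore $M\le6\Gamma\sqrt\kappa\le N/8$. ∎

### B.2 Proof of Theorem 1

*Strongly convex objectives.* Let $\Psi=\frac1n\sum_i\|\phi_i-\nabla\ell_i(x^\star)\|^2$ at the start of an epoch, and let $\Psi^+$ be its value at the end. By (6),
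$$\frac1n\sum_i\|\nabla\ell_i(x)-\nabla\ell_i(x^\star)\|^2\le2L\Delta(x).$$
Lemma 1 and $\kappa v(N)\le\kappa\Gamma^2/N^2\le48^{-2}$ give
$$\frac1{2\mu}\mathbb E\|\xi_0\|^2\le48^{-2}\big(2\Delta(x)+\Psi/L\big).$$
Since $N\ge D$, each $\phi_i$ is refreshed with probability at least $1/2$. Thus $\mathbb E\Psi^+\le\Psi/2+2L\Delta(x)$.

Together with Lemma 4, these bounds show that $\Delta(x)+\Psi/(8L)$ contracts in expectation by a factor $2/3$ per epoch. After a successful Step 1, this potential is at most $5/4$ times the initial gap. Step 1 consists of independent windows of length $D$, so it fails with probability at most $\epsilon/2$. The expected relative error is therefore at most $\epsilon$. Each epoch lasts $2N\lesssim\Gamma\sqrt\kappa+D$ periods, which proves the bound.

*Convex objectives.* We use decreasing regularization, as in Allen-Zhu and Hazan (2016). Let $\mu_j=2^{-j}L$, $F_j=f+\frac{\mu_j}2\|\cdot\|^2$, and $x_0=0$. Obtain $x_j$ by running Algorithm 1 on $F_j$ from $x_{j-1}$ with accuracy $1/4$.

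The errors $a_j=\mathbb EF_j(x_j)-f^\star$ satisfy $a_0\le LR^2/2$ and $a_j\le a_{j-1}/4+\mu_jR^2/2$. By induction, $a_j\le\mu_jR^2$. Stage $j$ costs $O(2^{j/2}\Gamma+D\log n)$ periods. Summing over $j\le\lceil\log_2(LR^2/\epsilon)\rceil$ proves the claim. ∎

## C Lower Bound for Every Network Law

We turn a hard estimation problem into one link of a quadratic chain. We then bound how fast the network can traverse the chain, and extend that bound to arbitrary algorithms.

### C.1 From Estimation to a Link

Call a pair $(r,s)$ *hard* if $1/(32n)\le s\le1$ and some normalized $g$ satisfies
$$\mathbb P\big(\rho_g(\mathcal R(r))\ge\sqrt s/2\big)\ge1/16.$$

**Lemma 5 (Hard pairs).** The pair $(D-1,1/n)$ is hard. There is also a hard pair with $(r+1)\sqrt s\ge\Lambda/2$.

*Proof.* For the first claim, put $g_i=\sqrt n$ on one device that $\mathcal R(D-1)$ misses with probability above $1/2$, and zero elsewhere.

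For the second, let $s=v(r^\star)$, let $g$ attain this value, and put $r=\lfloor r^\star/2\rfloor$. The variables $\rho_1=\rho_g(\mathcal R(0,r))$ and $\rho_2=\rho_g(\mathcal R(r,2r))$ are i.i.d., and both dominate $\rho_g(\mathcal R(r^\star))$. Hence $s\le\mathbb E\rho_1\rho_2=(\mathbb E\rho_1)^2$. Also $\mathbb E\rho_1^2\le\Lambda^2/(r+1)^2\le4s$. The Paley–Zygmund inequality gives $\mathbb P(\rho_1\ge\frac12\mathbb E\rho_1)\ge1/16$. Lemma 2(d) gives the lower bound on $s$. ∎

Fix a hard pair and put $\beta=50/s$.

**Lemma 6 (Link vectors).** The groups of Assumption 3 can be named $\mathcal A$ and $\mathcal B$ so that the following holds. In some Euclidean space $E$, there are a unit vector $e$ and vectors $(u_i)_{i\in\mathcal A}$ with
$$\langle u_i,e\rangle=1,\qquad\|u_i\|\le\beta,\qquad\frac1{|\mathcal A|}\sum_{i\in\mathcal A}u_i=e,\qquad\frac1{|\mathcal A|}\sum_{i\in\mathcal A}\|u_i\|^2\le\beta.$$
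Moreover, the spaces $V(a,b)=\operatorname{span}\{u_i:i\in\mathcal A\cap\mathcal R(a,b)\}$ satisfy $\mathbb E\operatorname{dist}(e,V(0,r))^2\ge1/64$.

*Proof.* Let $h_i=g_i$ if $\|g_i\|\le4/\sqrt s$, and $h_i=0$ otherwise. Then $\|\bar g-\bar h\|\le\sqrt s/4$. For each group $\mathcal G$, let $\bar h_{\mathcal G}$ be its mean. Let $\rho_{\mathcal G}$ be the distance from this mean to $\operatorname{span}\{h_i:i\in\mathcal G\cap\mathcal R(r)\}$.

Since $\bar h$ is a convex combination of the two group means, $\rho_g(\mathcal R(r))\le\sqrt s/4+\max_{\mathcal G}\rho_{\mathcal G}$. So one group, which we call $\mathcal A$, has $\mathbb P(\rho_{\mathcal A}\ge\sqrt s/4)\ge1/32$.

Take a unit vector $e$ orthogonal to all $h_i$, and set
$$u_i=e+\frac4{\sqrt s}(h_i-\bar h_{\mathcal A}).$$
Then $\|u_i\|\le1+32/s$. Since $|\mathcal A|\ge n/3$, the mean of $\|u_i\|^2$ is at most $1+48/s$. Suppose that $\rho_{\mathcal A}\ge\sqrt s/4$. For weights $w_i$ supported on $\mathcal A\cap\mathcal R(r)$ with sum $W$,
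$$
\Big\|e-\sum_iw_iu_i\Big\|^2=(1-W)^2+\frac{16}s\Big\|\sum_iw_ih_i-W\bar h_{\mathcal A}\Big\|^2\ge(1-W)^2+W^2\ge\frac12.\qquad∎
$$

### C.2 A Chain on Tensor Powers

Define $\omega>0$ and $q\in(0,1)$ by
$$\omega^2=\frac{20\beta}\kappa=\frac{1000}{\kappa s},\qquad\frac{(1-q)^2}q=\omega^2.$$
Since $q^{-1/2}-q^{1/2}=\omega$, we have $q\ge(1+\omega)^{-2}$. For $i\in\mathcal A$, put
$$\beta_i=\|u_i\|^2+\beta-\frac1{|\mathcal A|}\sum_{j\in\mathcal A}\|u_j\|^2,\qquad\gamma_i=q+(1-q)\frac{\beta_i}\beta.$$
The $\beta_i$ have mean $\beta$, and the $\gamma_i$ have mean $1$. Also $1\le\|u_i\|^2\le\beta_i\le2\beta^2$. Hence $\gamma_i^2/\beta_i\le\max\{1/\beta_i,\beta_i/\beta^2\}\le2$.

Fix a large integer $J$. The variable $\mathbf x$ has blocks $x_0,y_1,x_1,\dots,y_J,x_J$, where $x_0\in\mathbb R$ and $x_l,y_l\in E^{\otimes l}$. Let $\mathcal H$ be the space of such variables. Let $U_i$ denote the map $x\mapsto x\otimes u_i$ at any level. Define
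$$
\varphi_i(\mathbf x)=\begin{cases}
\dfrac n{|\mathcal A|}\cdot\dfrac1{2\beta_i}\displaystyle\sum_{l=1}^J\|\gamma_ix_{l-1}-U_i^\top y_l\|^2,&i\in\mathcal A,\\[3mm]
\dfrac n{|\mathcal B|}\cdot\dfrac1{2\beta}\Big(\displaystyle\sum_{l=1}^J\|y_l-x_l\|^2+(1-q)\|x_J\|^2\Big),&i\in\mathcal B,
\end{cases}
$$
and
$$f_i^\circ(\mathbf x)=\frac L{20}\varphi_i(\mathbf x)+\frac\mu2\|\mathbf x\|^2-\frac\mu{1-q}x_0=:\frac12\langle\mathbf x,A_i\mathbf x\rangle-\langle\mathbf b,\mathbf x\rangle.$$
In each sum over $l$, different terms involve disjoint blocks. So $\|\nabla^2\varphi_i\|\le9$, and $\mu I\preceq A_i\preceq\frac{19}{20}LI$.

**Lemma 7 (Minimizer).** The minimizer $\mathbf x^\circ$ of $f^\circ=\frac1n\sum_if_i^\circ$ has blocks $x_l=q^{2l}e^{\otimes l}$ and $y_l=q^{2l-1}e^{\otimes l}$. Moreover,
$$\max\{f^\circ(0)-f^\circ(\mathbf x^\circ),\ \mu\|\mathbf x^\circ\|^2\}\le\frac\mu{1-q^2}.$$

*Proof.* Put $\sigma=L/(20\beta)$, so that $\sigma(1-q)^2/q=\mu$. At the stated point,
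$$\gamma_ix_{l-1}-U_i^\top y_l=(1-q)\frac{\beta_i}\beta x_{l-1}.$$
Averaging over $\mathcal A$, this link contributes $\sigma(1-q)x_{l-1}$ to the gradient in block $x_{l-1}$. In block $y_l$ it contributes $-\sigma(1-q)x_{l-1}\otimes e=\sigma(1-1/q)y_l$.

The link held by $\mathcal B$ contributes $\sigma(1-q)y_l$ in block $y_l$ and $\sigma(1-1/q)x_l$ in block $x_l$. The terminal term contributes $\sigma(1-q)x_J$.

The gradient in every block other than $x_0$ is thus that block times $\sigma(2-q-1/q)+\mu=0$. In block $x_0$ it is $\sigma(1-q)+\mu-\mu/(1-q)=0$. Finally, the initial gap is $\frac12\langle\mathbf b,\mathbf x^\circ\rangle=\mu/(2(1-q))$, and $\|\mathbf x^\circ\|^2=\sum_{j=0}^{2J}q^{2j}$. ∎

### C.3 The Renewal Identity

Fix the horizon $T$. For a word $w=i_1\dots i_l$ over $\mathcal A$ with $l\le J$, let $u_w=u_{i_1}\otimes\dots\otimes u_{i_l}$. Let $X_w\in\mathcal H$ have $u_w$ in block $x_l$ and zeros elsewhere. Define $Y_w$ in the same way with block $y_l$.

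At a moment $\theta$ between slots, we say that a node *holds* the following vectors:

- $X_\emptyset$, always;
- $Y_w$, if a walk ending at that node and moment visits, in order, $i_1$, a device of $\mathcal B$, $i_2$, a device of $\mathcal B$, and so on up to $i_l$;
- $X_w$, if such a walk also visits $\mathcal B$ after $i_l$.

Let $\mathcal F_{j,\theta}$ be the span of the vectors held by node $j$. These spaces have three properties.

- **(F1)** They contain $\mathbf b$.
- **(F2)** They increase along walks.
- **(F3)** $A_i\mathcal F_{i,\theta}\subseteq\mathcal F_{i,\theta}$ for every device $i$.

The first two are immediate. For $i\in\mathcal A$, the Hessian of $\varphi_i$ kills block $x_J$, and for $|w|<J$ it maps $X_w$ and $Y_{wj}$ into $\operatorname{span}\{X_w,Y_{wi}\}$. If $i$ holds $X_w$ or $Y_{wj}$, then it holds both $X_w$ and $Y_{wi}$. For $i\in\mathcal B$, the Hessian kills $X_\emptyset$ and preserves $\operatorname{span}\{X_w,Y_w\}$, and $i$ holds either both of these vectors or neither. This proves (F3).

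Let $\mathcal F$ be the server's space at the end of period $T$.

**Lemma 8 (Progress along the chain).** Let $l_0=\lceil128T/(r+1)\rceil+513$. For $J$ large enough,
$$\mathbb E\operatorname{dist}(\mathbf x^\circ,\mathcal F)^2\ge\frac{q^{4l_0}}{4(1-q^2)}.$$

*Proof.* For $0\le a\le T$, let $\mathcal U_l(a)$ be the span of those $u_{i_1\dots i_l}$ for which there are times $a=t_0<\dots<t_l\le T$ with $i_j\in\mathcal R(t_{j-1},t_j)$ for all $j$. Put $\mathcal U_0(a)=\mathbb R$.

Suppose that the server holds $X_w$ or $Y_w$, with $w=i_1\dots i_l$. Let $t_j$ be the period in which the corresponding walk first enters the server after its visit to $i_j$. By Assumption 3, this entry precedes the next visit to $\mathcal B$, and the walk must enter the server again before it reaches $i_{j+1}$. That second entry occurs after period $t_j$, because a period has only one uplink slot. Hence $i_{j+1}\in\mathcal R(t_j,t_{j+1})$. It follows that the part of $\mathcal F$ in either block of level $l\ge1$ lies in $E\otimes\mathcal U_{l-1}(0)$.

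The spaces $V(a,b)$ increase with $b$, and the spaces $\mathcal U_{l-1}(b)$ decrease with $b$. Let $V'(a,b)$ be the orthogonal complement of $V(a,b-1)$ in $V(a,b)$. Then
$$
\mathcal U_l(a)=\sum_{b=a+1}^TV(a,b)\otimes\mathcal U_{l-1}(b)=\bigoplus_{b=a+1}^TV'(a,b)\otimes\mathcal U_{l-1}(b),
$$
and the last sum is orthogonal. Writing $\Pi$ for orthogonal projections, we get
$$
\|\Pi_{\mathcal U_l(a)}e^{\otimes l}\|^2=\sum_{b=a+1}^T\|\Pi_{V'(a,b)}e\|^2\;\|\Pi_{\mathcal U_{l-1}(b)}e^{\otimes(l-1)}\|^2.
$$
The two factors in each term depend on disjoint periods, so they are independent. Let $\tau_1,\tau_2,\dots$ be i.i.d. positive integers with $\mathbb P(\tau_1\le t)=\mathbb E\|\Pi_{V(0,t)}e\|^2$. Induction on $l$ gives the exact identity
$$
\mathbb E\|\Pi_{\mathcal U_l(a)}e^{\otimes l}\|^2=\mathbb P(\tau_1+\dots+\tau_l\le T-a).\tag{9}
$$

By Lemma 6, $\mathbb P(\tau_1\ge r+1)\ge1/64$. For $l\ge l_0$, the number of $j\le l-1$ with $\tau_j\ge r+1$ is binomial, with mean at least $\max\{8,2T/(r+1)\}$. If $\tau_1+\dots+\tau_{l-1}\le T$, this number is at most half its mean. By Chebyshev's inequality, that has probability at most $1/2$.

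By (9), in every block of level $l\ge l_0$, the expected squared distance from $\mathbf x^\circ$ to $\mathcal F$ is at least half the squared norm of that block. Since $\mathcal F$ is a direct sum over blocks, the total is at least $\frac12\sum_{j=2l_0}^{2J}q^{2j}$. Taking $J$ large proves the claim. ∎

### C.4 From Subspaces to All Randomized Algorithms

**Lemma 9 (Lifting).** Let $A_i$ be symmetric matrices on a Euclidean space $\mathcal H$ with $\mu I\preceq A_i\prec LI$, and let $\mathbf b\ne0$. Let $\mathbf x^\circ$ minimize the average $f^\circ$ of the associated quadratics. Suppose that (F1)–(F3) hold for every network realization.

Then, for every algorithm and every $\eta>0$, there is a strongly convex instance satisfying Assumption 1 such that
$$\mathbb E\|\hat x-x^\star\|^2\ge\mathbb E\operatorname{dist}(\mathbf x^\circ,\mathcal F)^2-\eta.$$
Its values of $\|x^\star\|$ and $f(0)-f^\star$ are within $\eta$ of those of $f^\circ$.

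*Proof.* **The random instance.** Embed $\mathcal H$ in $\mathbb R^d$, let $\pi$ be the projection onto it, and extend $A_i$ by $\mu I$ on $\mathcal H^\perp$. Let $O$ be a Haar orthogonal matrix. Independently, let $W_1,\dots,W_n$ be independent matrices from the Gaussian orthogonal ensemble with off-diagonal variance $1/d$. For a small fixed $\delta>0$, put
$$\tilde A_i=A_i+3\delta I+\delta W_i,\qquad f_i(x)=\tfrac12\langle x,O\tilde A_iO^\top x\rangle-\langle O\mathbf b,x\rangle.$$
As $d\to\infty$, $\|W_i\|\to2$ in probability (Anderson, Guionnet, and Zeitouni 2010). So the event $\mathcal E=\{\max_i\|W_i\|\le3\}$ has probability tending to one. On $\mathcal E$, the instance satisfies Assumption 1. Its minimizer and initial gap differ from $O\mathbf x^\circ$ and the gap of $f^\circ$ by amounts that vanish with $\delta$, uniformly in $d$. Extend the algorithm arbitrarily to instances outside its class.

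**Normal form.** Fix the algorithm's random seed and the network realization, and give $O\mathbf b$ to all nodes. An oracle call is then determined by a product $x\mapsto O\tilde A_iO^\top x$. By padding, each device makes a fixed number of calls at each moment, independent of $d$. By linearity and Gram–Schmidt, we may assume that the queries of each device are orthonormal.

Say that a call *precedes* another if it is an earlier call of the same device, or if a walk leads from the first to the second. Each query is a function of $O\mathbf b$ and the answers to preceding calls. For a call $a$, let $\mathcal F_a$ be the space of its device at its moment. Let $p_a$ be its query multiplied by $O^\top$. For a subspace $\mathcal G\subseteq\mathcal H$, define the seminorm $|p|_{\mathcal G}=\operatorname{dist}(\pi p,\mathcal G)$. All limits below are in probability as $d\to\infty$.

**Claim.** Let $\mathcal I$ be a set of calls closed under predecessors. Let $\mathcal G$ contain $\mathbf b$ and every $\mathcal F_a$ with $a\in\mathcal I$. If a unit vector $x$ is a function of $O\mathbf b$ and the answers in $\mathcal I$, then $|O^\top x|_{\mathcal G}\to0$.

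We use induction on $|\mathcal I|$. Applying the induction hypothesis to the predecessors of a call, and using (F1) and (F2), gives
$$|p_a|_{\mathcal F_a}\to0\qquad\text{for all }a\in\mathcal I.\tag{10}$$

Process the calls of $\mathcal I$ in an order compatible with precedence. Start by revealing $O\mathbf b$. For a call $a$ of device $i$, reveal $p_a$, then $W_ip_a$, then $O\tilde A_ip_a$. At the end, reveal $O^\top x$ as if $x$ were one more query.

Each step applies one of $O$, $O^\top$, or $W_i$ to a vector that is already known. Hence $O,W_1,\dots,W_n$ remain conditionally independent, each with its original law conditioned on the revealed linear constraints. Let $S$ be the span of $\mathbf b$ and of the vectors $p_a$ and $\tilde A_ip_a$ processed so far. Its dimension is bounded independently of $d$. We show at each step that
$$\varepsilon(S):=\sup\{|p|_{\mathcal G}:p\in S,\ \|p\|\le1\}\to0.$$
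Initially $\varepsilon(S)=0$. It suffices to prove $|\nu|_{\mathcal G}\to0$ for each unit vector $\nu\perp S$ that is added to $S$.

*Adding a query.* Conditionally, $O$ is a uniformly random isometry from $S^\perp$ to $(OS)^\perp$. The new direction, if there is one, is therefore uniform on the unit sphere of $S^\perp$. Thus $\mathbb E\|\pi\nu\|^2\le\dim\mathcal H/(d-\dim S)\to0$.

*Adding an answer.* Let $S_i\subseteq S$ be the span of the vectors $p_{a'}$ of device $i$, up to and including $p_a$. Conditionally, the compression of $W_i$ to the complement of its earlier queries is a fresh Gaussian symmetric matrix. Since the queries are orthonormal,
$$W_ip_a=p'+\zeta,$$
where $p'\in S_i$, $\|p'\|\le\|W_i\|$, and $\zeta$ is conditionally $\mathcal N(0,I/d)$ on $S_i^\perp$. Projecting onto the complement of $S+\mathbb RA_ip_a$ shows that
$$\operatorname{dist}(\tilde A_ip_a,S)\ge\delta/2\tag{11}$$
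with probability tending to one. The matrix $A_i$ commutes with $\pi$ and preserves $\mathcal F_a\subseteq\mathcal G$. By (10),
$$|\tilde A_ip_a|_{\mathcal G}\le(L+3\delta)|p_a|_{\mathcal F_a}+\delta\|W_i\|\varepsilon(S)+\delta\|\pi\zeta\|\to0.$$
On the event (11), the new direction satisfies
$$|\nu|_{\mathcal G}\le\frac2\delta\Big(|\tilde A_ip_a|_{\mathcal G}+\|\tilde A_i\|\,\varepsilon(S)\Big)\to0.$$
After the last step, $O^\top x\in S$. This proves the claim.

**Conclusion.** Apply the claim to the calls that can influence the output, with $\mathcal G=\mathcal F$ and $x$ a unit vector parallel to $\hat x$. It gives $|O^\top\hat x|_{\mathcal F}\le o(1)\|\hat x\|$.

If $\|\hat x\|\le2\|\mathbf x^\circ\|$, it follows that $\|\hat x-O\mathbf x^\circ\|\ge\operatorname{dist}(\mathbf x^\circ,\mathcal F)-o(1)$. Otherwise, $\|\hat x-O\mathbf x^\circ\|\ge\|\mathbf x^\circ\|\ge\operatorname{dist}(\mathbf x^\circ,\mathcal F)$. Averaging over the seed and the network, Fatou's lemma gives
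$$\liminf_{d\to\infty}\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat x-O\mathbf x^\circ\|^2\big]\ge\mathbb E\operatorname{dist}(\mathbf x^\circ,\mathcal F)^2.$$
Choose $\delta$ small and then $d$ large. Some fixed outcome of $(O,W_1,\dots,W_n)$ in $\mathcal E$ is the required instance. ∎

### C.5 Proof of Theorem 2

Combine Lemmas 7–9, with $\eta$ small, and use $f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2$. For every hard pair and every algorithm with horizon $T$, there is an instance with
$$
\mathbb Ef(\hat x)-f^\star\ge\frac1{16}(1+\omega)^{-8l_0}\max\{f(0)-f^\star,\ \mu\|x^\star\|^2\},\qquad l_0\le\frac{128T}{r+1}+514.\tag{12}
$$
By rescaling $\mathbf b$ before applying Lemma 9, we may also require $R/2\le\|x^\star\|\le R$. Since $s\ge1/(32n)$, we have $\omega\lesssim\sqrt{n/\kappa}$.

*Strongly convex objectives.* By (12), relative accuracy $\epsilon$ requires $8l_0\ln(1+\omega)\ge\ln(1/(16\epsilon))$. For $c_0$ large, the assumption on $\epsilon$ gives
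$$\ln16+8\cdot514\ln(1+\omega)\le\tfrac12\ln(1/\epsilon).$$
Therefore
$$T\gtrsim\frac{r+1}{\ln(1+\omega)}\ln\frac1\epsilon.$$
For the pair $(D-1,1/n)$, the prefactor is $\gtrsim D/\log n$. For the second pair of Lemma 5, it is at least $(r+1)/\omega\gtrsim\Lambda\sqrt\kappa$. The larger of these is at least half their sum.

*Convex objectives.* Use the second pair with $\mu=256\epsilon/R^2$. For $c_0$ large, $\kappa\ge2$ and $8\cdot514\,\omega\le1/2$. By (12), accuracy $\epsilon$ requires $(1+\omega)^{8l_0}\ge4$, and hence $8l_0\omega\ge1$. Thus $T\gtrsim(r+1)/\omega\gtrsim\Lambda\sqrt{LR^2/\epsilon}$. ∎

## D Analysis of S2S and S2A

### D.1 Properties of the Two Primitives

Put $a=1$ for S2A and $a=2$ for S2S. For a set $S$ of devices, let $B(S,t)$ be the set of devices within D2D distance $t$ of it.

**Lemma 10 (Cells and neighborhoods).**

(a) For every $S$ and $r$,
$$\mathbb P(S\cap\mathcal R(r)\ne\emptyset)\le\big(Kr\,|B(S,rH)|/n\big)^a.$$

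(b) Let $r\ge1$, and partition the devices into cells $Q$ in which all pairwise distances are at most $rH$. With $\pi_Q=Kr|Q|/n$, we have $\mathbb P(Q\subseteq\mathcal R(4r))\ge(1-e^{-\pi_Q})^a$ and
$$v(4r)\lesssim\max_Q\frac{|Q|}n\,\pi_Q^{-a}e^{-\pi_Q/2}.$$

*Proof.* (a) A round trip through $S$ must next enter the server from $B(S,rH)$. Under S2S, it must also have left the server through a sampled device of $B(S,rH)$ in an earlier period. Apply a union bound over periods, or over pairs of periods.

(b) Let $I_Q$ indicate that some device of $Q$ is sampled in the last $r$ of the $4r$ periods. Under S2S, require this in the first $r$ periods as well. If $I_Q=1$, the middle $2r$ periods suffice for relaying, so $Q\subseteq\mathcal R(4r)$. Moreover, $p_Q=\mathbb EI_Q\ge(1-e^{-\pi_Q})^a$.

Conditioning a uniform sample to miss one cell makes it less likely to miss another. Since periods are independent, the $I_Q$ have nonpositive pairwise covariances. Let $\Sigma$ be the covariance matrix of the variables $I_Q/p_Q$, and put $h_Q=\frac1n\sum_{i\in Q}g_i$. Since $\Sigma\succeq0$ and its off-diagonal entries are nonpositive,
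$$\sum_{Q\ne Q'}|\Sigma_{QQ'}|\,\|h_Q\|\|h_{Q'}\|\le\sum_Q\Sigma_{QQ}\|h_Q\|^2.$$
For normalized $g$, the unbiased estimator $\sum_QI_Qh_Q/p_Q$ therefore has variance at most
$$2\sum_Q(p_Q^{-1}-1)\|h_Q\|^2\le2\max_Q\frac{|Q|}n(p_Q^{-1}-1).$$
Finally, $(1-e^{-x})^{-a}-1\lesssim x^{-a}e^{-x/2}$ for $x>0$. ∎

### D.2 Proof of Theorem 3

Constants here may depend on $k$. Let $\nu(r)=n/C$ for complete components, and $\nu(r)=\min\{n/C,(rH)^k\}$ otherwise.

For every integer $r\ge1$, there is a partition as in Lemma 10(b) with $|Q|\asymp|B(Q,rH)|\asymp\nu(r)$. For complete graphs, take the components. For grids and tori, take boxes with sides between $h$ and $2h-1$, where $h=\min\{(n/C)^{1/k},1+\lfloor rH/(2k)\rfloor\}$.

Put $\pi(r)=Kr\nu(r)/n$. Let $r_1$ be the least real $r\ge1$ with $\pi(r)\ge1$, and let $r_2$ be the least real $r\ge1$ with $Kr\pi(r)\ge1$. Explicitly,
$$
r_1=\max\Big\{1,\frac CK,\Big(\frac n{KH^k}\Big)^{\frac1{k+1}}\Big\},\qquad
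r_2=\max\Big\{1,\frac{\sqrt C}K,\Big(\frac n{K^2H^k}\Big)^{\frac1{k+2}}\Big\},
$$
with the last entries omitted for complete graphs. The claimed formulas are $\Lambda_{\rm S2A}\asymp1+\sqrt{r_1/K}$ and $\Lambda_{\rm S2S}\asymp r_2$.

*Upper bounds.* By Lemma 10(b), for some constant $c>0$,
$$
\sqrt{v_{\rm S2A}(4r)}\lesssim\frac{e^{-c\pi(r)}}{\sqrt{Kr}},\qquad
\sqrt{v_{\rm S2S}(4r)}\lesssim\frac{\sqrt n\,e^{-c\pi(r)}}{Kr\sqrt{\nu(r)}}.
$$
Since $\pi(r)\ge r/r_1$ for $r\ge r_1$, summing the first bound gives $\Gamma_{\rm S2A}\lesssim1+\sqrt{r_1/K}$.

For $r\ge r_2$, the second bound is $\lesssim r_2/r$. Together with $v\le1$, this gives $\Lambda_{\rm S2S}\lesssim r_2$. To bound $\Gamma_{\rm S2S}$, note that the terms with $r<r_2$ contribute $O(r_2)$. The terms with $r\ge r_2$ and $\nu(r)=(rH)^k$ contribute
$$\lesssim\frac{\sqrt n}{K(r_2H)^{k/2}}\le r_2.$$
The terms with $\nu(r)=n/C$ contribute
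$$\lesssim\frac{\sqrt C}K\sum_{r\ge1}\frac{e^{-cKr/C}}r\lesssim\frac{\sqrt C}K\log C.$$

*Lower bounds.* Fix a small constant $\theta>0$. If $r_a\le1/\theta$, the claim follows from $\Lambda\ge1$. Otherwise, equality holds in the definition of $r_a$, and we take $r=\lfloor\theta r_a\rfloor$.

For S2A, $\pi(r)\le\theta$. By Lemma 10(a), a given cell is missed with probability at least $1/2$. Lemma 2(a) gives $v(r)\gtrsim\nu(r)/n\gtrsim1/(Kr_1)$. Hence $\Lambda_{\rm S2A}\gtrsim\sqrt{r_1/K}$.

For S2S, a union bound over the cells gives
$$\mathbb P(\mathcal R(r)\ne\emptyset)\lesssim\frac n{\nu(r)}\pi(r)^2=Kr\pi(r)\le\theta^2.$$
So $v(r)\ge1/2$, and $\Lambda_{\rm S2S}\gtrsim r_2$. ∎

### D.3 Proof of Theorem 4

Every S2S walk is an S2A walk, so $\lambda:=\Lambda_{\rm S2A}\le\Lambda_{\rm S2S}$. We prove two bounds in the other direction:
$$\Lambda_{\rm S2S}\lesssim\lambda+(n/K^2)^{1/3},\tag{13}$$
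$$\Lambda_{\rm S2S}\lesssim K\lambda^2\log n.\tag{14}$$
Put $X=K\lambda$. Since $\lambda\ge1$, these bounds imply
$$\frac{\Lambda_{\rm S2S}}\lambda\lesssim1+\min\big\{X\log n,\ (n/X^2)^{1/3}\big\}\lesssim(n\log^2n)^{1/5}.$$

*Proof of (13).* Let $n_0$ be the size of the smallest component. With probability at least $1/2$, it is not sampled during $\lfloor n/(2Kn_0)\rfloor$ periods. Lemma 2(a) gives $\lambda\gtrsim\sqrt{n/n_0}/K$.

For $r\ge1$, choose a maximal set of centers at pairwise distances greater than $r$. Assign each device to a nearest center. Each cell has diameter at most $2r$. It also contains the ball of radius $\lfloor r/2\rfloor$ around its center, so it has at least $\min\{n_0,r/2\}$ devices. Lemma 10(b) and $v\le1$ give
$$r\sqrt{v_{\rm S2S}(8r)}\lesssim\frac{\sqrt{n/n_0}}K+\min\Big\{r,\frac{\sqrt n}{K\sqrt r}\Big\}\lesssim\lambda+(n/K^2)^{1/3}.$$
Monotonicity of $v$ now yields (13).

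*Proof of (14).* Let $h=\lceil\log_2n\rceil$, fix an integer $r>16K\lambda^2$, and put $b=n/(4Kr)$. Let $U$ be the set of devices $i$ with $|B(i,hrH)|\le b$. We bound $|U|$ by ball growing (Awerbuch 1985).

Start with $S=Z=\emptyset$. While $|Z|<b$ and some $i\in U\setminus Z$ exists, choose $0\le j<h$ with
$$|B(i,(j+1)rH)\setminus Z|\le2\,|B(i,jrH)\setminus Z|.$$
Such a $j$ exists because $2^h\ge n$. Add the inner set to $S$ and the outer set to $Z$. At termination,
$$B(S,rH)\subseteq Z,\qquad|Z|\le2b,\qquad|S|\ge\tfrac12|Z|\ge\tfrac12\min\{b,|U|\}.$$
Lemmas 10(a) and 2(a) give
$$\frac14\min\Big\{\frac1{4Kr},\frac{|U|}n\Big\}\le v_{\rm S2A}(r)\le\frac{\lambda^2}{r^2}.$$
By the choice of $r$, this forces $|U|/n\le4\lambda^2/r^2$.

For $i\notin U$, the ball $B(i,hrH)$ goes unsampled for $16hr$ periods with probability at most $e^{-4h}\le n^{-4}$. If it is sampled in both the first and the last quarter of a window of $64hr$ periods, then $i$ answers an S2S poll. For normalized $g$, Cauchy–Schwarz gives $\rho_g(\mathcal R)^2\le|\mathcal V\setminus\mathcal R|/n$. Therefore
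$$v_{\rm S2S}(64hr)\le4\lambda^2/r^2+2n^{-4}.\tag{15}$$

Let $r^\star$ attain $\Lambda_{\rm S2S}$. Lemma 10(b) with singleton cells gives $D_{\rm S2S}\le8n$, so $r^\star+1\le32n$. Put $r=\lfloor r^\star/(64h)\rfloor$. If $r\le16K\lambda^2$, then $\Lambda_{\rm S2S}\le r^\star+1\lesssim hK\lambda^2$. Otherwise, (15) gives $\Lambda_{\rm S2S}\lesssim h\lambda$. This proves (14).

*The extremal graph.* Let $H=1$ and $K\ge2$. Each of the two components consists of a hub with $K^4$ attached paths of $K$ devices each. Thus $n=2(K^5+1)$.

A component has diameter $2K$ and is sampled in each period with probability at least $1/2$. Hence $D_{\rm S2A}\lesssim K$. Singleton cells give $v_{\rm S2A}(4r)\lesssim1/(Kr)$. By Lemma 2(b), $\Gamma_{\rm S2A}\lesssim1$.

For S2S, take $r=\lfloor K/2\rfloor$, and let $S$ be the set of devices at distance greater than $r$ from their hub. Then $|S|\ge n/4$. The $r$-neighborhood of the part of $S$ on one path stays within that path. Lemma 10(a) and a union bound over the paths give
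$$\mathbb P(S\cap\mathcal R(r)\ne\emptyset)\le2K^4\,(K^2r/n)^2\le1/8.$$
By Lemma 2(a), $v_{\rm S2S}(r)\ge7/32$. Hence $\Lambda_{\rm S2S}\gtrsim K\asymp n^{1/5}$. ∎
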